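# Exchangeability and randomness along a single sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite data sequence can pass every test of exchangeability and yet fail a test of randomness (the IID assumption) at an exponentially small significance level. This paper asks whether such a discrepancy can be kept up along the prefixes of one infinite sequence. It cannot: evidence against the randomness of $n$ observations must reappear as evidence against the exchangeability of some $N\ge n$ observations, magnified by a factor of order $(N/n)^\gamma$. This holds for every $\gamma<2$ and fails for $\gamma=2$. The main tool is a hypercontractive inequality for U-statistics whose exponent is quadratic in $N/n$.

## 1 Introduction

This paper compares two null hypotheses about a sequence of observations, exchangeability and randomness. As in Vovk [15], randomness means that the observations are independent and identically distributed.

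Vovk contrasts two settings. For infinite sequences the two hypotheses have the same tests, by de Finetti's theorem. For sequences of a given length $N$, their p-values can differ by the factor $N^N/N!\approx e^N$, and by no more.

There is a setting in between. A statistician watches one data stream, about which nothing is assumed, and tests each of its prefixes for exchangeability. Suppose the evidence against exchangeability accumulates slowly, say as $\sqrt N$ bits or as $10\log N$ bits. How fast can the evidence against randomness accumulate? De Finetti's theorem does not apply, since exchangeability is only approximate, and at any one length the two amounts can differ by about $1.44N$ bits.

The answer is that the evidence against randomness grows at the same rate: $O(\sqrt N)$ bits in the first case and $(10+o(1))\log N$ bits in the second. Evidence against randomness that is not explained by a failure of exchangeability has to grow almost quadratically with the sample size, whereas Vovk's inequality allows it only linear growth.

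Section 2 gives the definitions and describes what follows from finite de Finetti theorems. Section 3 is devoted to the quadratic growth, stated as an inequality for U-statistics over an arbitrary observation space. In Sect. 4 we deduce the main result, Theorem 4, and check that its range of exponents is the widest possible. Section 5 lists the remaining questions, and Appendices A and B prove the inequality for U-statistics.

## 2 Deficiencies and finite de Finetti theorems

Let $\mathbf Z$ be a measurable space. For an event $E\subseteq\mathbf Z^N$, write $\mathbb P^{\mathrm X}(E)$ for the supremum of its probability over the exchangeable probability measures, and set $\mathbb P^{\mathrm R}(E):=\sup_QQ^N(E)$. For measurable $F\ge0$, set $\mathbb E^{\mathrm R}(F):=\sup_Q\int F\,dQ^N$. We call $F$ a *randomness e-variable* if $\mathbb E^{\mathrm R}(F)\le1$. Vovk's inequality [15, Sect. 4.1] is
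$$\mathbb P^{\mathrm R}(E)\le\mathbb P^{\mathrm X}(E)\le\frac{N^N}{N!}\,\mathbb P^{\mathrm R}(E)\le e^N\,\mathbb P^{\mathrm R}(E).\tag{1}$$

To measure the evidence contained in an individual sequence we take $\mathbf Z=\mathbb N:=\{1,2,\dots\}$ and follow Martin-Löf [11], in the form given in [15, Sect. 3.2]. Consider the functions $P_N:\mathbb N^N\to[0,1]$ that are upper semicomputable, uniformly in $N$, and satisfy $\mathbb P^{\mathrm X}(P_N\le\epsilon)\le\epsilon$ for all $\epsilon$. One such family is smallest up to a constant factor, and it defines the *exchangeability deficiency* $m^{\mathrm X}:=-\log_2P_N$. The *randomness deficiency* $m^{\mathrm R}$ is defined in the same way from $\mathbb P^{\mathrm R}$. Both are finite and nonnegative. By (1),
$$m^{\mathrm X}(x)-O(1)\le m^{\mathrm R}(x)\le m^{\mathrm X}(x)+N\log_2e+O(1),\qquad x\in\mathbb N^N.\tag{2}$$
For a typical permutation of $1,\dots,N$ the upper bound is attained up to $O(\log N)$. For binary sequences the difference is only logarithmic, and it was described precisely in [14].

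We write $x_{1:n}$ for the prefix of $x$ of length $n$. The known way of connecting two lengths is to compare sampling with and without replacement, as Diaconis and Freedman do [4]. For $E\subseteq\mathbf Z^n$ this gives
$$\mathbb P^{\mathrm X}(E\times\mathbf Z^{N-n})\le\frac{N^n}{N(N-1)\cdots(N-n+1)}\,\mathbb P^{\mathrm R}(E).$$
Hence, for a computable strictly increasing $N=N(n)$,
$$m^{\mathrm R}(x_{1:n})\le m^{\mathrm X}(x_{1:N})+O(1+n^2/N).\tag{3}$$
The finer bounds of Stam [13] and of Johnson, Gavalakis, and Kontoyiannis [7] depend on the size of $\mathbf Z$. For infinite $\mathbf Z$ the order $n^2/N$ in (3) is correct, because of the birthday problem.

The table compares what (3) gives, for the best choice of $N$, with the results of this paper. Here $\alpha,\epsilon\in(0,1)$.

| Bound on $m^{\mathrm X}(x_{1:N})$ for all large $N$ | Bound on $m^{\mathrm R}(x_{1:n})$ from (3) | From Corollary 6 |
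|---|---|---|
| $c\log N$ | $(2c+o(1))\log n$ | $(c+o(1))\log n$ |
| $N^\alpha$ | $O(n^{2\alpha/(1+\alpha)})$ | $O(n^\alpha)$ |
| $\epsilon N$ | $O(\sqrt\epsilon\,n)$ | $O(\epsilon n)$ |

## 3 Subsampling under randomness

In this section $\mathbf Z$ is arbitrary, but in the proofs we may take it to be finite. Indeed, if $\hat Q$ is the empirical measure of $M$ independent draws from $Q$, then $\mathbb E\int F\,d\hat Q^N\ge(1-N^2/M)\int F\,dQ^N$ for $F\ge0$. So finitely supported $Q$ suffice in the definition of $\mathbb E^{\mathrm R}$.

Let $\xi,\eta$ be discrete random elements and $P$ a probability measure, which may depend on $\eta$. We write $\mathrm{KL}(\xi\,\|\,P\mid\eta)$ for the expected relative entropy of the conditional law of $\xi$ with respect to $P$, and $I$ for mutual information. Besides the chain rule, and the fact that extra conditioning cannot decrease $\mathrm{KL}$, we use the Donsker–Varadhan inequality
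$$\mathbb E\ln F(\xi,\eta)\le\mathrm{KL}(\xi\,\|\,P\mid\eta)+\mathbb E\ln\int F(\cdot,\eta)\,dP,\qquad F\ge0.\tag{4}$$
For an exchangeable $y\in\mathbf Z^M$, the numbers $\kappa_k:=\mathrm{KL}(y_{k+1}\,\|\,Q\mid y_{1:k})$ satisfy
$$\sum_{k=0}^{M-1}\kappa_k=\mathrm{KL}(y\,\|\,Q^M),\qquad\kappa_{k+1}-\kappa_k=I(y_{k+1};y_{k+2}\mid y_{1:k})\ge0.\tag{5}$$

### 3.1 Pairs of observations

E-values computed from disjoint pairs of observations can be multiplied, which gives about $N/2$ factors. Under the composite hypothesis of randomness we can multiply all $\binom N2$ of them.

**Proposition 1.** *If $f$ is a symmetric randomness e-variable on $\mathbf Z^2$, then $F:=\prod_{i<j}f(z_i,z_j)$ is a randomness e-variable on $\mathbf Z^N$.*

*Proof.* Suppose $\Lambda:=\int F\,dQ^N>0$, and let $y$ have density $F/\Lambda$ with respect to $Q^N$. Then $y$ is exchangeable. Given $y_{1:k}$, the observations $y_{k+1}$ and $y_{k+2}$ have the same law $Q_k$, and $\int f\,dQ_k^2\le1$. By (4) and (5), $\kappa_{k+1}-\kappa_k\ge\mathbb E\ln f(y_1,y_2)$ for every $k$. Therefore,
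$$\mathbb E\ln F(y)-\ln\Lambda=\sum_k\kappa_k\ge\binom N2\,\mathbb E\ln f(y_1,y_2)=\mathbb E\ln F(y),$$
and so $\Lambda\le1$. ∎

Conditioning on some observations in order to make the others nearly independent is a known device; see [12, 3] and, for classical de Finetti theorems, [2]. In those papers the chain rule is used once, which gains one factor of $N$. Here it is used twice.

### 3.2 General subsamples

Proposition 1 concerns a geometric mean over subsamples. For data that are only approximately exchangeable we need the arithmetic mean. For measurable $g:\mathbf Z^n\to[0,\infty)$ and $N\ge n$, let $U_Ng(z_1,\dots,z_N)$ be the average of $g(z_{i_1},\dots,z_{i_n})$ over all tuples of distinct indices. For $p\ge1$ set
$$\|g\|_p:=\mathbb E^{\mathrm R}(g^p)^{1/p}.$$

**Theorem 2.** *For every $p>1$ there are $c_p,C_p>0$ such that, for all $\mathbf Z$, $n\le N$, and $g$,*
$$\|U_Ng\|_q\le C_p\|g\|_p\qquad\text{whenever }1\le q\le c_p(N/n)^2.$$

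The proof is given in the appendices. The order $(N/n)^2$ is tight, as Vovk's example shows. Let $g$ be the indicator of the event that its $n$ arguments are distinct elements of $\{1,\dots,N\}$. Then $\|g\|_p\le e^{-n(n-1)/(2pN)}$. Since $U_Ng=1$ on the permutations of $1,\dots,N$, we have $\|U_Ng\|_q\ge e^{-N/q}$. So the inequality fails as $n\to\infty$ if $N/n$ and $q>2p(N/n)^2$ are fixed.

*Remark 3.* The closest earlier results concern a single product measure. Hoeffding's argument [6] treats a U-statistic as an average of $\lfloor N/n\rfloor$ independent terms. Keevash, Lifshitz, Long, and Minzer [8] proved hypercontractivity for *global* functions, whose norms do not increase much when a few arguments are fixed. Its sharp form is due to Keller, Lifshitz, and Marcus [9, Theorem 1.4]: retaining each coordinate with probability $\rho$ improves an $L^2$ bound to an $L^q$ bound with $q$ of order $\rho^{-1}\ln\rho^{-1}$. Theorem 2 assumes more, namely a bound under every $Q$, and reaches the order $\rho^{-2}$, where $\rho=n/N$.

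## 4 Tight inequalities for individual sequences

### 4.1 Rates of growth

**Theorem 4.** *For every $\gamma<2$ there is $C$ such that, for all $x\in\mathbb N^\infty$ and all $n$,*
$$m^{\mathrm R}(x_{1:n})\le C\sup_{N\ge n}\Bigl(\frac nN\Bigr)^{\gamma}m^{\mathrm X}(x_{1:N})+C.\tag{6}$$

We first see what happens when the sample size is multiplied by a constant.

**Lemma 5.** *For every rational $\epsilon\in(0,1)$ there is $c>0$ with the following property. For each integer $A\ge2$ with $cA^2\ge1$ there is $\ell_0>0$ such that, for all $n$ and all $x\in\mathbb N^{An}$ with $\ell:=m^{\mathrm R}(x_{1:n})\ge\ell_0$,*
$$m^{\mathrm X}(x)\ge(1-\epsilon)\ell\qquad\text{or}\qquad m^{\mathrm R}(x)\ge cA^2\ell.$$

*Proof.* We use a standard fact. Suppose that sets $G_{N,k}\subseteq\mathbb N^N$ are computably enumerable uniformly in $N$ and $k$, and that $\mathbb P^{\mathrm X}(G_{N,k})\le K2^{-\alpha k}$ with a rational $\alpha>0$. Then $m^{\mathrm X}\ge\alpha k-O(1)$ on $G_{N,k}$, and similarly for randomness. To see this, take
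$$P_N(x):=\min\bigl(1,\,K'\inf\{2^{-\alpha k}:x\in G_{N,k}\}\bigr)$$
with an integer $K'\ge K/(1-2^{-\alpha})$.

The sets $E_{n,k}:=\{y\in\mathbb N^n:m^{\mathrm R}(y)>k\}$ are uniformly enumerable, and $\mathbb P^{\mathrm R}(E_{n,k})\le2^{-k}$. Set $V:=U_{An}\mathbf 1_{E_{n,k}}$ and $\tau:=2^{-(1-\epsilon/2)k}$. The value $V(x)$ is the fraction of the *orbit* of $x$ (the set of its rearrangements) whose prefix of length $n$ lies in $E_{n,k}$.

The sets $\{V>\tau\}$ are uniformly enumerable. Theorem 2 with $1/p=1-\epsilon/4$ and $q=c_pA^2$, together with Markov's inequality, gives
$$\mathbb P^{\mathrm R}(V>\tau)\le\bigl(C_p2^{-\epsilon k/4}\bigr)^q.$$
Hence $V(x)>\tau$ implies $m^{\mathrm R}(x)\ge\epsilon qk/4-O(1)$.

Next, enumerate the sequences in $\mathbb N^{An}$ whose prefix lies in $E_{n,k}$. Accept each one unless this would raise the accepted fraction of its orbit above $\tau$. The accepted set has $\mathbb P^{\mathrm X}\le\tau$, and it contains every enumerated $x$ with $V(x)\le\tau$. For such $x$ we get $m^{\mathrm X}(x)\ge(1-\epsilon/2)k-O(1)$.

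The $O(1)$ terms depend only on $\epsilon$ and $A$. It remains to take $k:=\lceil\ell\rceil-1$, $c:=\epsilon c_p/8$, and a large $\ell_0$. ∎

*Proof of Theorem 4.* We may assume $\gamma>1$. Apply Lemma 5 with $\epsilon=1/2$ and with $A$ so large that $cA^2\ge A^\gamma$. Suppose $\ell:=m^{\mathrm R}(x_{1:n})\ge\ell_0$, and consider the inequalities
$$m^{\mathrm R}(x_{1:A^kn})\ge A^{\gamma k}\ell,\qquad k=0,1,\dots.$$
If all of them hold, then (2) and $\gamma>1$ give $m^{\mathrm X}(x_{1:A^kn})\ge A^{\gamma k}\ell/2$ for large $k$. Otherwise the inequality holds for some $k$ and fails for $k+1$, and Lemma 5 gives $m^{\mathrm X}(x_{1:A^{k+1}n})\ge A^{\gamma k}\ell/2$. In both cases the supremum in (6) is at least $\ell/(2A^\gamma)$. So $C:=\max(\ell_0,2A^\gamma)$ works. ∎

The next corollary answers the question asked in Sect. 1.

**Corollary 6.** *Let $x\in\mathbb N^\infty$, let $\phi$ be positive, nondecreasing, and unbounded, and set*
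$$L^{\mathrm X}:=\limsup_{N\to\infty}\frac{m^{\mathrm X}(x_{1:N})}{\phi(N)},\qquad L^{\mathrm R}:=\limsup_{N\to\infty}\frac{m^{\mathrm R}(x_{1:N})}{\phi(N)}.$$

*(a) If $\phi(N)/N$ is nonincreasing, then $L^{\mathrm X}\le L^{\mathrm R}\le CL^{\mathrm X}$, where $C$ is an absolute constant.*

*(b) If $\phi(2N)/\phi(N)\to1$, then $L^{\mathrm R}=L^{\mathrm X}$.*

*Proof.* By (2), $L^{\mathrm X}\le L^{\mathrm R}$, and so we may assume $L^{\mathrm X}<\infty$. Part (a) follows from (6) with $\gamma=1$.

In part (b) we have $\phi(N)\le2(N/n)\phi(n)$ for all $N\ge n$ once $n$ is large, and so (6) gives $L^{\mathrm R}<\infty$. Fix $\epsilon$ and choose $A$ in Lemma 5 with $cA^2\ge2$. Then
$$m^{\mathrm R}(x_{1:n})\le\max\Bigl(\ell_0,\ \frac{m^{\mathrm X}(x_{1:An})}{1-\epsilon},\ \frac{m^{\mathrm R}(x_{1:An})}2\Bigr).$$
Since $\phi(An)/\phi(n)\to1$, we obtain $L^{\mathrm R}\le\max(L^{\mathrm X}/(1-\epsilon),L^{\mathrm R}/2)$. Hence $L^{\mathrm R}\le L^{\mathrm X}/(1-\epsilon)$ for every $\epsilon$. ∎

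If $\phi$ grows at least linearly, $L^{\mathrm X}$ and $L^{\mathrm R}$ are finite simultaneously by (2). Thus $m^{\mathrm X}(x_{1:N})=O(N^\alpha)$ is equivalent to $m^{\mathrm R}(x_{1:N})=O(N^\alpha)$ for every $\alpha\ge0$.

*Remark 7.* Theorem 4 has a version for any $\mathbf Z$ that does not involve computability. For $\gamma<2$ there are $c,\epsilon_0>0$ with the following property. If $E\subseteq\mathbf Z^n$ and $\mathbb P^{\mathrm R}(E)\le\epsilon\le\epsilon_0$, there are events $E_N\subseteq\mathbf Z^N$, for finitely many $N\ge n$, such that $\mathbb P^{\mathrm X}(E_N)\le\epsilon^{c(N/n)^\gamma}$ and one of them occurs whenever $E$ does. Indeed, the part of $E\times\mathbf Z^{An-n}$ on which $U_{An}\mathbf 1_E\le\sqrt\epsilon$ has $\mathbb P^{\mathrm X}\le\sqrt\epsilon$. For large $A$ and small $\epsilon_0$, the rest has $\mathbb P^{\mathrm R}\le\epsilon^{A^\gamma}$ by Theorem 2. We iterate and finish with (1).

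### 4.2 Two examples

**Proposition 8.** *For $\gamma=2$, no constant $C$ makes (6) true.*

*Proof.* Let $k$ be large, $L:=4^k$, and $n:=4^{5k}$. Let $\Sigma_1,\dots,\Sigma_k$ be consecutive intervals in $\{2,3,\dots\}$ with $|\Sigma_j|=L4^j$. Generate $x$ by placing each symbol of each $\Sigma_j$, independently, at a uniformly random position in $\{1,\dots,2^jn\}$. If several symbols collide, keep the largest, and fill all empty positions with 1. The probability of a collision tends to 0 as $k\to\infty$.

Fix $N\ge n$. If the symbols of $\Sigma_j$ were placed in $\{1,\dots,\max(N,2^jn)\}$ instead, $x_{1:N}$ would be exchangeable. The binary logarithm of the likelihood ratio of the true law to this one is at most
$$\sum_{j:\,2^jn<N}L4^j\log_2\frac N{2^jn}\le L\frac Nn\sum_{j:\,2^jn<N}2^j\le2L\Bigl(\frac Nn\Bigr)^2.$$
Therefore $m^{\mathrm X}(x_{1:N})\ge3L(N/n)^2$ has probability at most $2^{-L(N/n)^2}$. The sum of these bounds over $N\ge n$ is at most $2n2^{-L}\to0$. So the supremum in (6) is at most $3L$ with probability tending to 1.

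Let $E\subseteq\mathbb N^n$ be the event that no symbol other than 1 is repeated and that, for each $j$, at least $L2^{j-1}$ observations lie in $\Sigma_j$. By Chebyshev's inequality, $x_{1:n}\in E$ with probability tending to 1.

Under any $Q^n$, condition on which observations lie in which $\Sigma_j$. The probability that $L2^{j-1}$ IID draws from $L4^j$ symbols are distinct is largest for the uniform distribution, and it is at most $e^{-L/16}$. Hence $\mathbb P^{\mathrm R}(E)\le e^{-kL/16}$. As $E$ is decidable given $n$, we have $m^{\mathrm R}\ge kL/16-O(1)$ on $E$. This contradicts (6) for large $k$. ∎

*Remark 9.* The constant in Corollary 6(a) cannot be 1. Fill each of the blocks of positions $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$ with an independent random permutation of itself, and let $\phi(N):=N$.

For $2^k\le N<2^{k+1}$, the law of $x_{1:N}$ is invariant under a subgroup of the symmetric group of index
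$$K_N:=\binom N{2^k}\prod_{j=1}^k\binom{2^j}{2^{j-1}}\le\binom N{2^k}4^{2^k}\le5^N.$$
It is therefore at most $5^N$ times its symmetrization, and the Borel–Cantelli lemma gives $L^{\mathrm X}\le\log_25$ almost surely. For $N=2^k$, the set of possible prefixes has $\mathbb P^{\mathrm R}=N!/(K_NN^N)=(4e)^{-N+o(N)}$. Hence $L^{\mathrm R}\ge\log_2(4e)>\log_25$.

## 5 Conclusion

At a single length, exchangeability and randomness can be very far apart. Along a single sequence their deficiencies have the same order of growth, and on the logarithmic scale they have the same leading constant. In this sense de Finetti's theorem tolerates unbounded violations of exchangeability.

The exponents in Theorems 2 and 4 are optimal, but the constants obtained here are large. The best constant in Corollary 6(a) remains unknown. It would also be interesting to know whether Theorem 2 holds with $C_p=1$, as Proposition 1 suggests.

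## Appendix A: Random subsets of the observations

Here $\mathbf Z$ is finite and $Q$ is a probability measure on it. We add a blank symbol, $\mathbf Z_*:=\mathbf Z\cup\{*\}$, and use the following notation.

- For a set $B$ of positions, $z_B$ is the subsequence of $z$ indexed by $B$, and $z[B]$ is $z$ with the entries outside $B$ replaced by blanks.
- $\beta_\rho$ is the law of the random set that contains each position independently with probability $\rho$.
- $T_\rho g(z):=\int g(z[B])\,\beta_\rho(dB)$, so that $T_\rho T_{\rho'}=T_{\rho\rho'}$.
- $Q_\rho:=\rho Q+(1-\rho)\delta_*$, and $|g|_Q$ is the $L^2$ norm of $g$ under the appropriate power of $Q_\rho$.

For a function on $\mathbf Z_*^N$, the norm $\|\cdot\|_p$ refers to the observation space $\mathbf Z_*$. For a random pair $(z,B)$ with $z\in\mathbf Z^N$ we set
$$D:=\mathrm{KL}(z\,\|\,Q^N),\qquad\Delta:=\mathrm{KL}(B\,\|\,\beta_\rho\mid z),$$
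and we always assume $D<\infty$. We call $B$ *flat* if $\mathbb P(i\in B\mid z)\le18\rho$ almost surely for every $i$.

The difficulty with arithmetic means is that they can be dominated by subsamples containing a few exceptional observations. Lemma 12 sets those observations aside and leaves a flat subset. Lemma 13 extends the argument of Proposition 1 to flat subsets. We begin with two preliminary facts, the first of which is a variant of (1).

**Lemma 10.** *Fixing $s$ arguments of a symmetric function $g\ge0$ multiplies $\|g\|_p$ by at most $e^{s/p}$.*

*Proof.* Let $g$ have $k$ arguments, let $x_1,\dots,x_s$ be the fixed values, and let $P$ be any probability measure. Draw $k$ times from the mixture $\frac1k(\delta_{x_1}+\dots+\delta_{x_s}+(k-s)P)$. Each of the first $s$ components is used exactly once with probability $c_{k-s}/c_k$, where $c_j:=j^j/j!$. This is at least $e^{-s}$, because $c_j/c_{j-1}\le e$. ∎

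**Lemma 11.** *If $\rho\le1/36$ and $B$ is flat, then every $g\ge0$ on $\mathbf Z_*^N$ satisfies*
$$\mathbb E\ln g(z[B])\le\ln|g|_Q+\Delta+18\rho D.$$

*Proof.* We use induction on $N$, the case $N=0$ being trivial. We may assume $g>0$ and $|g(*,\cdot)|_Q=1$. For $x\in\mathbf Z$ set $a(x):=|g(x,\cdot)|_Q$ and $\lambda(x):=\ln^+(a(x)/18)$. Define
$$g':=(1-\rho)\,g(*,\cdot)+\rho e^{-\lambda(z_1)}g(z_1,\cdot).$$
By the triangle inequality, $\ln|g'|_Q\le\rho\,(\min(a(z_1),18)-1)$.

Let $B':=B\setminus\{1\}$, $\Delta':=\mathrm{KL}(B'\,\|\,\beta_\rho\mid z)$, and $D_1:=\mathrm{KL}(z_1\,\|\,Q)$. Apply (4) to the indicator $\xi$ of $1\in B$, given $(z,B')$, and to the function $g(z[B])e^{-\lambda(z_1)\xi}$. Using flatness we get
$$\mathbb E\ln g(z[B])\le18\rho\,\mathbb E\lambda(z_1)+\Delta-\Delta'+\mathbb E\ln g'(z_{2:N}[B']).$$
By the inductive hypothesis, applied given $z_1$, the last term is at most $\mathbb E\ln|g'|_Q+\Delta'+18\rho(D-D_1)$. Hence
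$$\mathbb E\ln g(z[B])\le\Delta+18\rho\bigl(D-D_1+\mathbb E\psi(a(z_1))\bigr),\qquad\psi(a):=\frac{\min(a,18)-1}{18}+\ln^+\frac a{18}.$$

We have $e^{\psi(a)}\le1+(a^2-1)/36$ for all $a\ge0$. For $a\le18$ this is $e^\tau\le1+\tau+9\tau^2$ with $\tau=(a-1)/18\in[-1,1]$. For $a>18$ the left-hand side has slope less than $e/18$, and the right-hand side has slope greater than 1.

Set $\omega:=\int(a^2-1)\,dQ$. By (4), $\mathbb E\psi(a(z_1))-D_1\le\ln(1+\omega/36)$. Finally, concavity and $36\rho\le1$ give
$$18\rho\ln(1+\omega/36)\le\tfrac12\ln(1+\rho\omega)=\ln|g|_Q.\qquad∎$$

The next construction combines the discrete derivatives used in [8, 9] with the extraction of a maximal set, familiar from work on sunflowers [1].

Let $w\ge0$ be a symmetric function on $\mathbf Z_*^N$ with $\|w\|_2\le1$, and let $u:=T_{1/2}w$. By Jensen's inequality, $\|u\|_2\le1$. Let $v\ge0$, and let $z\in\mathbf Z^N$ be exchangeable with $T_\rho u(z)\ge e^v$ almost surely. For a set $S$ of positions define a symmetric function $u_S$ on $\mathbf Z_*^{S^c}$, depending on $z_S$, and a number $V_S$ by
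$$u_S:=\Bigl|\sum_{S'\subseteq S}(-1)^{|S'|}u(z_S[S'],\cdot)\Bigr|,\qquad V_S:=T_\rho u_S(z_{S^c}).$$
Given $z$, choose $S$ uniformly among the maximizers of $8^{-|S|}V_S$, and set $W:=(S,z_S)$. This rule commutes with permutations, and so $z_{S^c}$ is exchangeable given $W$. Let $\pi$ be the probability measure on the subsets of $S^c$ defined by
$$\pi(B):=\beta_\rho(B)\,u_S(z_{S^c}[B])/V_S.$$

**Lemma 12.** *If $\rho\le10^{-3}$, then:*

*(a) $V_S\ge8^{|S|}e^v$, and $\pi(i\in B)\le9\rho$ for all $i\in S^c$;*

*(b) $D':=\mathrm{KL}(z_{S^c}\,\|\,Q^{S^c}\mid W)\le2D$;*

*(c) $v\le36\rho D$.*

*Proof.* The first claim in (a) follows by comparing $S$ with $\emptyset$. For $i\in S^c$ write $V_S=\rho V^1+(1-\rho)V^0$, according to whether position $i$ is kept or blanked. Then $V^1-V^0\le V_{S\cup\{i\}}\le8V_S$. Hence $V^1\le9V_S$, and $\pi(i\in B)=\rho V^1/V_S\le9\rho$.

Let $s:=\mathbb E|S|$. Since $\ln V_S=\int\ln u_S(z_{S^c}[B])\,\pi(dB)-\mathrm{KL}(\pi\,\|\,\beta_\rho)$, Lemma 11 applied given $W$ yields
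$$v+s\ln8\le\mathbb E\ln|u_S|_Q+18\rho D'.$$
By Lemma 10, $|u_S|_Q\le(2\sqrt e)^{|S|}\le4^{|S|}$. Therefore,
$$v+s\ln2\le18\rho D'\qquad\text{and}\qquad-\mathbb E\ln|u_S|_Q\le18\rho D'.\tag{7}$$

We also have
$$\sum_S\rho^{|S|}\int|u_S|_Q^2\,dQ^S=\int w^2\,dQ_{\rho/2}^N\le1.\tag{8}$$
To check the equality for $N=1$, write $w(*)=\alpha$ and $w(x)=\alpha+\eta(x)$ for $x\in\mathbf Z$. Both sides are then $\alpha^2+\rho\alpha\int\eta\,dQ+\frac\rho2\int\eta^2\,dQ$. For general $N$, each side is a quadratic form in $w$ that is the $N$th tensor power of the corresponding form for $N=1$.

Let $h$ be the density of $z$ with respect to $Q^N$. Let $\sigma$ be the density of $W$ with respect to the counting measure for $S$ and $Q^S$ for $z_S$. The conditional density of $z_{S^c}$ given $W$ is at most $h(z)/\sigma(W)$. By (8) and Jensen's inequality, $\mathbb E\ln\sigma(W)\ge\mathbb E\ln(\rho^{|S|}|u_S|_Q^2)$. Using (7), we obtain
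$$D'\le D-\mathbb E\ln\sigma(W)\le D+s\ln\frac1\rho-2\,\mathbb E\ln|u_S|_Q\le D+\rho\Bigl(26\ln\frac1\rho+36\Bigr)D'.$$
The coefficient of $D'$ is less than $1/2$, and $D'$ is finite. This proves (b), and (c) follows from (7). ∎

Set $r:=2000$ and $\rho:=2/r$. Let $z$ have the law $Q^N$ conditioned on $T_{1/r}w\ge e^v$, so that $e^{-D}$ is the probability of this event. Part (c) gives $Q^N(T_{1/r}w\ge e^v)\le e^{-8v}$ for all $v\ge0$. Integrating, we obtain a form of global hypercontractivity: for every $Q$,
$$\int(T_{1/r}w)^4\,dQ^N\le2\qquad\text{if $w\ge0$ is symmetric and }\|w\|_2\le1.\tag{9}$$

**Lemma 13.** *Let $\rho\le10^{-6}$. Suppose that the law of $(z,B)$ is invariant under permutations of the positions, that $B$ is flat, and that $|B|\le18\rho N$. For each $k$ let $f_k$ be a randomness e-variable on $\mathbf Z^k$. Then, for an absolute constant $C_1$,*
$$\mathbb E\ln f_{|B|}(z_B)\le8\Delta+C_1\rho^2D+1.$$

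*Proof.* We may assume $N\ge2$, since otherwise $B$ is empty. Set $t:=\lfloor1/(54r\rho)\rfloor\ge5$ and $b:=(r-1)|B|$, so that $|B|+tb\le N/3$. Split the positions into halves $H_1,H_2$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Each half has at least $tb$ positions outside $B$.

Let $y$ be the sequence of observations outside $B$. It is exchangeable given $(B,z_B)$. Cut its first $tb$ terms into blocks $Y=(Y_1,\dots,Y_t)$ of length $b$.

*Step 1: $z_B$ carries little information about $Y$.* Let $B_i:=B\cap H_i$. For each value of $(B_1,z_{H_1})$ define $g\ge0$ on $\mathbf Z_*^{H_2}$ by letting $g^2(z_{H_2}[B_2])$ be the conditional density of $z_{B_2}$ given $(B,z_{H_1})$, with respect to $Q^{B_2}$. When the condition has probability zero we take the density to be 1. Then $|g|_Q=1$, and so the average $\bar g$ of $g$ over $B_1\sim\beta_\rho$ satisfies $|\bar g|_Q\le1$.

Let $\Delta_2:=\mathrm{KL}(B_2\,\|\,\beta_\rho\mid z)$. Applying (4) to $B_1$ given $(z,B_2)$, and then Lemma 11 given $z_{H_1}$, we get
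$$\tfrac12\mathrm{KL}(z_{B_2}\,\|\,Q^{B_2}\mid B,z_{H_1})=\mathbb E\ln g\le\Delta-\Delta_2+\mathbb E\ln\bar g\le\Delta+18\rho D.$$
The same bound holds with the halves interchanged. Now
$$I(z_B;Y\mid B)\le\mathrm{KL}(z_{B_1}\,\|\,Q^{B_1}\mid B,Y)+\mathrm{KL}(z_{B_2}\,\|\,Q^{B_2}\mid B,z_{B_1},Y).$$
By the exchangeability of $y$, we may replace $Y$ by $tb$ observations from $H_2\setminus B$ in the first term, and from $H_1\setminus B$ in the second. Conditioning on the whole of that half can only increase each term. Hence
$$I(z_B;Y\mid B)\le4\Delta+72\rho D.\tag{10}$$

*Step 2: one block is almost IID and almost independent of $z_B$.* Let $Q_j$ be the conditional law of an entry of $Y_j$ given $(B,Y_{<j})$; if $B$ is empty, set $Q_j:=Q$. Define
$$\delta_j:=\mathrm{KL}(Y_j\,\|\,Q_j^b\mid B,z_B,Y_{<j})=\mathrm{KL}(Y_j\,\|\,Q_j^b\mid B,Y_{<j})+I(z_B;Y_j\mid B,Y_{<j}).$$
Fix a nonempty value of $B$, and let $\kappa_k$ be as in (5) for the conditional law of $y$. All entries of $Y_j$ have the same conditional law $Q_j$, and so
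$$\mathrm{KL}(Y_j\,\|\,Q_j^b\mid Y_{<j})=\sum_{k=(j-1)b}^{jb-1}(\kappa_k-\kappa_{(j-1)b})\le b(\kappa_{jb}-\kappa_{(j-1)b}).$$
The sum over $j$ is at most $b\kappa_{tb}\le\frac1t\sum_{k=tb}^{2tb-1}\kappa_k$. After averaging over $B$, this is at most $\frac1t\mathrm{KL}(z\,\|\,Q^N\mid B)\le(D+\Delta)/t$. Together with (10), this gives
$$\sum_{j=1}^t\delta_j\le\frac{D+\Delta}t+4\Delta+72\rho D.$$
Since $t\ge5$ and $1/t\le108r\rho$, there is an index $j$ such that
$$\delta_j\le\Delta+C_1\rho^2D/4.\tag{11}$$

*Step 3: comparison with the best e-variable.* Fix this $j$ and set $W':=(B,Y_{<j})$. For each value of $W'$, let $f^*$ maximize $\mathbb E(\ln f(z_B)\mid W')$ over the randomness e-variables $f$ on $\mathbf Z^B$. This is the log-optimal e-variable of [5, 10]. It exists by compactness, and we may take it to be symmetric because $z_B$ is exchangeable given $W'$. It suffices to bound the finite number $G:=\mathbb E\ln f^*(z_B)$.

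Let $\varphi:=\sqrt{f^*}$. Arrange $z_B$ and $Y_j$ in an array with $|B|$ rows and $r$ columns, the first column being $z_B$. Let $\bar\varphi$ be the average of $\varphi$ over all ways of choosing one entry from each row.

Suppose for a moment that $B$ had the law $\beta_\rho$ and was independent of $z$. Then the array would be exchangeable given $W'$, and $\varphi(z_B)/\bar\varphi$ would have expectation at most 1 (we set this ratio to 0 wherever it is undefined). The true law of $(z,B)$ is at relative entropy $\Delta$ from that law. Applying (4) first to $(z,B)$ and then to $Y_j$, we obtain
$$G/2\le\Delta+\mathbb E\ln\bar\varphi\le\Delta+\delta_j+\mathbb E\ln\int\bar\varphi\,dQ_j^b,$$
where the integral is over $Y_j$.

This integral equals $T_{1/r}w(z_B)$, where $w$ is the function on $\mathbf Z_*^B$ obtained by filling the blanks with independent draws from $Q_j$ and taking the expectation of $\varphi$. Filling the blanks turns IID sequences into IID sequences, and so $\|w\|_2\le1$. By (9), $\frac12(T_{1/r}w)^4$ is a randomness e-variable, and it is determined by $W'$. The optimality of $f^*$ therefore gives
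$$G/2\le\Delta+\delta_j+(G+\ln2)/4.$$
Thus $G\le4\Delta+4\delta_j+\ln2$, and (11) completes the proof. ∎

## Appendix B: Proof of Theorem 2

As explained in Sect. 3, we may assume that $\mathbf Z$ is finite.

*The case $p\ge8$.* It is enough to treat $p=8$, so let $\|g\|_8\le1$. Set $\rho:=2n/N$. If $c_8$ is small enough, the range of $q$ is empty unless $\rho\le10^{-6}$, and so we assume this.

For a sequence in $\mathbf Z_*^N$ with $k$ non-blank entries, let $w$ be $U_kg$ of those entries if $k\ge n$, and 0 otherwise. Both $w$ and $u:=T_{1/2}w$ depend only on the multiset of non-blank entries. Regarded as functions on $\mathbf Z^k$, both have $\|\cdot\|_8\le1$ for each $k$, by the triangle inequality. In particular, $\|w\|_2\le1$ on $\mathbf Z_*^N$. A binomial distribution with integer mean $n$ has median $n$, and so on $\mathbf Z^N$ we have
$$T_\rho u=T_{n/N}w\ge\tfrac12U_Ng.$$

Fix $Q$ and $v\ge0$ such that the event $U_Ng\ge2e^v$ has positive probability. Let $z$ have the law $Q^N$ conditioned on this event, whose probability is then $e^{-D}$. Construct $S$, $W$, and $\pi$ as in Lemma 12, and let $s:=\mathbb E|S|$.

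By Lemma 12(a) and Markov's inequality, $\pi(|B|\le18\rho|S^c|)\ge1/2$. Draw $B$ from $\pi$ conditioned on $|B|\le18\rho|S^c|$. Given $W$, the pair $(z_{S^c},B)$ satisfies the assumptions of Lemma 13. With $\Delta:=\mathrm{KL}(B\,\|\,\beta_\rho\mid W,z)$, the definition of $\pi$ gives
$$\mathbb E\ln u_S(z_{S^c}[B])-\Delta\ge\mathbb E\ln(V_S/2)\ge v+s\ln8-\ln2.$$

By Lemma 10, $u_S$ regarded as a function on $\mathbf Z^k$ satisfies $\|u_S\|_8\le(2e^{1/8})^{|S|}\le4^{|S|}$. So Lemma 13 applies, given $W$, to the e-variables $(4^{-|S|}u_S)^8$. Together with Lemma 12(b) it yields
$$\mathbb E\ln u_S(z_{S^c}[B])-\Delta\le s\ln4+C_1\rho^2D/4+1/8.$$
The last two displays imply $v\le1+C_1(n/N)^2D$. In other words,
$$Q^N(U_Ng\ge2e^v)\le\exp\Bigl(-\frac{v-1}{C_1}\Bigl(\frac Nn\Bigr)^2\Bigr).$$
For $1\le q\le(N/n)^2/(2C_1)$, integration gives $\int(U_Ng/(2e))^q\,dQ^N\le2$. Hence $\|U_Ng\|_q\le4e<11$.

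*The case $1<p<8$.* By the previous case there is an integer $A$ such that $\|U_{An}g\|_{16}\le11\|g\|_8$ for all $n$ and $g$. Let $\|g\|_p=1$ and $f:=g^p$, and define $\theta\in(0,1)$ and $p'$ by
$$\frac1p=1-\theta+\frac\theta8,\qquad\frac1{p'}=1-\theta+\frac\theta{16}.$$
Hölder's inequality gives $U_{An}g\le(U_{An}f)^{1-\theta}(U_{An}f^{1/8})^\theta$. Since $\|U_{An}f\|_1=1$ and $\|U_{An}f^{1/8}\|_{16}\le11$, a second application of it gives $\|U_{An}g\|_{p'}\le11$.

We have $1-1/p'=\frac{15}{14}(1-1/p)$. After a number $k$ of such steps, depending only on $p$, the exponent is at least 8, and so $\|U_{A^kn}g\|_8\le11^k$. Since $U_Ng=U_N(U_{A^kn}g)$ for $N\ge A^kn$, the theorem follows with $c_p:=c_8A^{-2k}$ and $C_p:=11^{k+1}$. ∎

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

[2] M. Berta, L. Gavalakis, and I. Kontoyiannis. A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.

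[3] F. G. S. L. Brandão and A. W. Harrow. Quantum de Finetti theorems under local measurements with applications. *Communications in Mathematical Physics*, 353:469–506, 2017.

[4] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Annals of Probability*, 8:745–764, 1980.

[5] P. Grünwald, R. de Heide, and W. Koolen. Safe testing. *Journal of the Royal Statistical Society B*, 86, 2024.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] O. Johnson, L. Gavalakis, and I. Kontoyiannis. Relative entropy bounds for sampling with and without replacement. arXiv:2404.06632.

[8] P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Global hypercontractivity and its applications. arXiv:2103.04604.

[9] N. Keller, N. Lifshitz, and O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, version of July 2023.

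[10] M. Larsson, A. Ramdas, and J. Ruf. The numeraire e-variable and reverse information projection. *Annals of Statistics*, 53, 2025.

[11] P. Martin-Löf. The definition of random sequences. *Information and Control*, 9:602–619, 1966.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[13] A. J. Stam. Distance between sampling with and without replacement. *Statistica Neerlandica*, 32:81–91, 1978.

[14] V. Vovk. On the concept of the Bernoulli property. *Russian Mathematical Surveys*, 41:247–248, 1986. Version with proofs: arXiv:1612.08859.

[15] V. Vovk. Exchangeability and randomness for infinite and finite sequences. arXiv:2512.22162. To appear in *Statistical Science*.
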